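\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\def\Reals{{\mathbb R}}
\def\Exp{{\mathbf E}}
\def\Prob{{\mathbf P}}
\def\cM{{\mathcal M}}
\def\cE{{\mathcal E}}
\def\sm{{\mathsf m}}
\def\sX{{\mathsf X}}
\def\sB{{\mathsf B}}
\def\sQ{{\mathsf Q}}
\def\tp{{\mathsf T}}
\def\dif{\,{\mathrm d}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\mmse}{mmse}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Dirichlet energy and optimal function representation\\
by neural stochastic differential equations}
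\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neural stochastic differential equation (SDE) represents a function as the expected readout $\langle\alpha,X_T\rangle$ of a diffusion started at the input. The variance of the readout sets the cost of evaluating the function by sampling. We determine how small this variance can be for a prescribed function. We consider time-homogeneous SDEs in dimension $d\ge2$ with $L$-Lipschitz drift, noise covariance at least $\lambda I_d$, and a fixed Lipschitz bound on the diffusion matrix; network size is not restricted. For every compactly supported input distribution $\pi$, the least average variance compatible with vanishing bias for a target $F$ is asymptotic to $\frac{\lambda}{2L}(|\alpha|^2+D_\pi(F))$ as $L\to\infty$, where $D_\pi(F)$ is the Dirichlet energy. If this energy is infinite, the order $1/L$ cannot be attained. For log-concave $\pi$ and $F\in L^4(\pi)$, the same law governs the total mean squared error. In that case, with additive noise, we also determine the optimal one-sample error up to an absolute factor, once $LT$ exceeds a threshold logarithmic in the dimension and the signal-to-noise ratios. The main step is the construction of an autonomous drift under which the SDE emulates two Gaussian channels with an essentially arbitrary nonlinearity between them.
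\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Many approximation theorems for neural nets start by writing the target as an average of random functions, $F(x)=\Exp[\varphi(x;\omega)]$. Maurey's empirical method then replaces the average by the mean of $N$ independent samples. The expected squared error in $L^2(\pi)$ is $V_\pi/N$, where $V_\pi=\int\var[\varphi(x;\omega)]\pi({\rm d}x)$. A function usually has many such representations, and the useful question is which property of $F$ itself allows $V_\pi$ to be small. For nets with one hidden layer, \citet{barron1993} showed that a small first moment of the Fourier transform suffices.

\citet{VR2022} introduced this point of view for neural SDEs, where
\begin{align}\label{eq:SDE}
	{\rm d}X_t=f(X_t)\dif t+g(X_t)\dif W_t,\qquad X_0=x\in\Reals^d,\quad 0\le t\le T,
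\end{align}
and the random function is $\langle\alpha,X_T\rangle$. By relating the transition density to a minimum-energy control problem, they bounded $V_\pi$ in terms of $f$ and $g$. Their bound can be exponential in $d$, and they suggested that such growth is typical. It starts from a given SDE, so it leaves open the question that Barron's theorem addresses: given $F$, is there a good SDE for it, and how good is the best one?

In this paper, we answer that question when the resource being limited is the Lipschitz constant $L$ of the drift. Suppose that $d\ge2$, that $gg^\tp\succeq\lambda I_d$, and that the Lipschitz constant of $g$ stays bounded. Informally, the best representation of $F$ has
\begin{align}\label{eq:law}
	V_\pi\sim\frac{\lambda}{2L}\left(|\alpha|^2+\int|\nabla F|^2\dif\pi\right),\qquad L\to\infty .
\end{align}
Thus the Sobolev space $H^1(\pi)$ plays the role for neural SDEs that Barron's class plays for shallow nets, and the dimension does not enter the constant. We prove three precise forms of \eqref{eq:law}.
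\begin{itemize}
	\item For any compactly supported $\pi$ and any $F\in L^2(\pi)$, it gives the optimal variance among representations whose bias tends to zero. The gradient term is understood by relaxation and may be infinite (Theorem~\ref{thm:variance}).
	\item For log-concave $\pi$ and $F\in L^4(\pi)$, it gives the optimal total error, bias included, for each fixed number of samples. Nonasymptotic two-sided bounds cover functions of infinite energy as well (Theorem~\ref{thm:error}).
	\item For smooth $F$ whose critical points have finite multiplicity, it is attained at every point of a given compact set with no bias at all, provided that $g$ is allowed to be nonconstant (Theorem~\ref{thm:exact}).
\end{itemize}
The first two statements remain true if $g=\sqrt\lambda I_d$ and $f$ is a ReLU net with two hidden layers. We do not bound the width of this net. Our construction also uses the unboundedness of the state space: the state travels a distance exponential in $LT$.

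Earlier work on the expressive power of neural SDEs concerns the sampling of target distributions \citep{TR2019,EOP2023}, the approximation of other SDEs \citep{KPT2025}, or the functions realized by particular cascade architectures \citep{VR2023}. For neural ODEs, there are $L^p$ universality theorems with time-varying weights \citep{LLS2023,RZ2023} and topological obstructions to uniform approximation \citep{ZGUA2020}. More recently, \citet{CLLS2026} described the minimal depth needed to approximate a diffeomorphism as a sub-Finsler distance, and \citet{LLZ2026} proved exact finite interpolation by autonomous flows. We know of no earlier result that identifies the optimal variance of a neural SDE for a given function.

The lower bound in \eqref{eq:law} comes from classical ideas. Its gradient term is a reverse Poincar\'e inequality \citep[Section~4.7]{BGL2014}, its readout term is related to the integration by parts formula of \citet{Wang2014}, and we obtain both by steering the variational equation in the manner of \citet{Bismut1984}. The main work is to show that a single time-independent drift, with no auxiliary coordinates, attains both terms at once. Here we borrow two principles: a noisy cascade should amplify first \citep{Friis1944}, and a narrow net can compute by quantizing, encoding and decoding \citep{PYLS2021}.

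\paragraph{Notation.} We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ for the spectral and Hilbert--Schmidt norms, $f_*$ for the Jacobian of $f$, and $e_1$ for the first coordinate vector. For a random variable, $\|Y\|_p=(\Exp|Y|^p)^{1/p}$. The point of $[a,b]$ nearest to $s\in\Reals$ is $[s]_a^b$. Outside Section~\ref{ssec:exact}, the letter $C$ denotes an absolute constant whose value may change.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The set-up and some preliminaries}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Fix $T>0$, $\lambda>0$, $\kappa\ge0$ and $\alpha\in\Reals^d\setminus\{0\}$, and let $W$ be a standard $d$-dimensional Brownian motion. For $L>0$, let $\cM_L$ be the set of models $\sm=(f,g)$ that satisfy the following.

\begin{assumption}\label{as:model} The maps $f:\Reals^d\to\Reals^d$ and $g:\Reals^d\to\Reals^{d\times d}$ are such that, for all $x,x'$:
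\begin{enumerate}
	\item $|f(x)-f(x')|\le L|x-x'|$ and $\|g(x)-g(x')\|_{\rm HS}\le\kappa|x-x'|$.
	\item $g$ is bounded and $g(x)g(x)^\tp\succeq\lambda I_d$.
\end{enumerate}
\end{assumption}

\noindent Every model considered by \citet{VR2022} is of this kind for some $L,\lambda,\kappa$, after replacing $g$ by $(gg^\tp)^{1/2}$, which does not change the law of $X$. The case $\kappa=0$ is additive noise. Let $\pi$ be a probability measure on $\Reals^d$ with finite second moment, and put
\begin{align*}
	F_\sm(x)=\Exp[\langle\alpha,X_T\rangle|X_0=x],\qquad v_\sm(x)=\var[\langle\alpha,X_T\rangle|X_0=x],\qquad V_\pi(\sm)=\int v_\sm\dif\pi .
\end{align*}
The function $F_\sm$ is Lipschitz by Gr\"onwall's inequality and $C^1$ by parabolic regularity. The smallest mean squared error with which $N$ independent runs of a model can compute a target $F$ is
\begin{align*}
	\cE_{L,N}(F)=\inf_{\sm\in\cM_L}\left\{\|F-F_\sm\|^2_{L^2(\pi)}+\frac{V_\pi(\sm)}{N}\right\}.
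\end{align*}

Since $\pi$ may be singular, we define the \emph{Dirichlet energy} of $F\in L^2(\pi)$ by relaxation, as in \citet{BBS1997}:
\begin{align*}
	D_\pi(F)=\inf\left\{\liminf_{j\to\infty}\int|\nabla G_j|^2\dif\pi:\ G_j\in C_c^\infty(\Reals^d),\ G_j\to F\text{ in }L^2(\pi)\right\}\in[0,\infty].
\end{align*}
Set $H^1(\pi)=\{F:D_\pi(F)<\infty\}$. The functional $D_\pi$ is lower semicontinuous on $L^2(\pi)$. Cutting off and mollifying shows that $D_\pi(G)\le\int|\nabla G|^2\dif\pi$ for every Lipschitz $G\in C^1$. If $\pi$ is standard Gaussian or uniform on a convex body, then $H^1(\pi)$ is the usual Sobolev space and $D_\pi(F)=\int|\nabla F|^2\dif\pi$ on it. Rougher functions are measured by the quadratic $K$-functional
\begin{align*}
	K_\sigma(F)=\inf_{G\in L^2(\pi)}\left\{\|F-G\|^2_{L^2(\pi)}+\sigma^2D_\pi(G)\right\}.
\end{align*}

\subsection{The role of the Gaussian channel}

The natural length scale $\sigma$ of the problem is given by
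\begin{align}\label{eq:sigma}
	\sigma^2=\frac{\lambda}{2L}.
\end{align}
It appears in the two extreme linear models with $g=\sqrt\lambda I_d$. If $f(x)=Lx$, then $e^{-Lt}X_t$ converges as $t\to\infty$ to $x+\sigma Z$, where $Z$ is standard Gaussian. So an unstable drift can store its input at the price of one Gaussian error of size $\sigma$. If $f(x)=-L(x-c)$, then $X_t$ converges in law to $c+\sigma Z$. So a stable drift can deliver an output at the same price. We will show that everything in between can be done at almost no further cost.

This leads to the problem of estimating $F(X_0)$ from $Y=X_0+\sigma Z$, where $X_0\sim\pi$ is independent of $Z$. Its optimal error is $\mmse_\sigma(F)=\Exp\var[F(X_0)|Y]$.

\begin{lemma}\label{lm:channel} Let $\pi$ be log-concave and $F\in L^2(\pi)$. Then
\begin{align*}
	\mmse_\sigma(F)\le\min\{2K_\sigma(F),\,\sigma^2D_\pi(F)\}.
\end{align*}
If $|F|\le\sigma R$, then $h(y)=\Exp[F(X_0)|Y=y]$ satisfies $|h|\le\sigma R$ and $\Lip(h)\le R$.
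\end{lemma}

\begin{proof} The conditional law of $X_0$ given $Y=y$ is proportional to $e^{-|x-y|^2/2\sigma^2}\pi({\rm d}x)$, so it is $\sigma^{-2}$-strongly log-concave on the affine hull of the support of $\pi$. The inequality of \citet{BL1976} therefore gives
\begin{align}\label{eq:BL}
	\var[G(X_0)|Y]\le\sigma^2\,\Exp[|\nabla G(X_0)|^2|Y]
\end{align}
for smooth Lipschitz $G$. The functional $\sqrt{\mmse_\sigma}$ is a seminorm dominated by the $L^2(\pi)$ norm. Taking expectations in \eqref{eq:BL} and passing to limits, we get $\mmse_\sigma\le\sigma^2D_\pi$ on $L^2(\pi)$. Hence $\sqrt{\mmse_\sigma(F)}\le\|F-G\|_{L^2(\pi)}+\sigma\sqrt{D_\pi(G)}$ for all $G$, which gives the bound by $2K_\sigma(F)$. Finally, for a unit vector $u$ we have $\langle\nabla h(y),u\rangle=\sigma^{-2}\cov[F(X_0),\langle u,X_0\rangle|Y=y]$. This is at most $R$ by Cauchy--Schwarz and \eqref{eq:BL}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
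\section{Upper and lower bounds on the variance of the readout}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The results of this section hold pointwise in $x$. No input distribution is involved, and $\pi$ here denotes the number.

\subsection{Upper bound via amplification and quantization}

\begin{theorem}\label{thm:emulation} There is an absolute constant $S_0$ with the following property. Let $d\ge2$, $|\alpha|=1$, $S=LT\ge S_0$, $R=e^{S/4000}$ and $30dS\le B\le R$. Let $h:\Reals^d\to\Reals$ satisfy $|h|\le\sigma R$ and $\Lip(h)\le R$. Then there is a drift $f$ with $\Lip(f)\le(1+R^{-1})L$ such that the solution of \eqref{eq:SDE} with $g=\sqrt\lambda I_d$ satisfies
\begin{align}\label{eq:emulation}
	\big\|\langle\alpha,X_T\rangle-h(x+\sigma Z)-\sigma Z'\big\|_2\le\frac{\sigma}{R}\qquad\text{for all }|x|\le\sigma B.
\end{align}
Here $Z\in\Reals^d$ and $Z'\in\Reals$ are independent standard Gaussian functionals of $W$ that do not depend on $x$. In addition:
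\begin{enumerate}
	\item[\rm(i)] for $|x|\le\sigma B$, we have $f(x)=L(x+\sigma o)$ with a fixed vector $o$ of length $30B$, and $\Prob(|X_T|\le\sigma B)\le e^{-50S}$;
	\item[\rm(ii)] $\|\sup_{t\le T}|X_t|\|_4\le e^{3S}(\sigma+|x|)$ for all $x\in\Reals^d$;
	\item[\rm(iii)] $f$ depends continuously on $h$ with respect to uniform convergence.
\end{enumerate}
\end{theorem}

We have not tried to optimize the numerical constants. After a rotation and the substitution $X_t\mapsto X_{t/L}/\sigma$, we may assume that $\alpha=e_1$, $L=\sigma=1$, $\lambda=2$ and $T=S$. Throughout the proof, $S_0$ is taken sufficiently large and the constants in $O(\cdot)$ are absolute. Set
\begin{align*}
	\ell=100\log R=S/40,\qquad n=\lceil R^4\rceil,\qquad\delta=R^{-5},\qquad\nu=R^{-1020}.
\end{align*}

The idea is as follows. The drift first dilates the state until further noise is negligible. The first coordinate must eventually hold the output, so the information in it has to be moved elsewhere. To do this, we collect the trajectories in the plane of the first two coordinates onto finitely many rays. We then bend the rays so that they land at distinct places on the second axis, along which they creep at the small speed $\delta$. The landing place records the ray, and the distance crept records the starting position on it. The first coordinate is now free, and it relaxes to the required value. Each stage occupies its own region of space, so no clock is needed.

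\paragraph{The planar field.} Write points of the plane as $p=(y,z)=ru_\theta$, where $u_\theta=(\sin\theta,\cos\theta)$, and let $u_\theta^\perp=(\cos\theta,-\sin\theta)$. Put
\begin{align*}
	\chi(r)&=\tfrac14\big[\min\{r-2,\ell-r\}\big]_0^1, & q(p)&=\chi(r)\frac{\sin n\theta}{n}\,ru_\theta^\perp,\\
	b_0(p)&=\frac{p}{\max\{1,r\}}-q(p), & b_1(p)&=\big(-[y]_{-1}^1,\ \delta\big),\\
	\beta(p)&=\big[5(z-y)/\ell-10\big]_0^1, & \bar b&=(1-\beta)b_0+\beta b_1 .
\end{align*}
The field $q$ is supported in $2\le r\le\ell$, and $\|q_*\|\le\frac14+\frac{\ell+1}{4n}\le\frac12$. The Jacobian of $p/r$ has norm $1/r$. Thus $b_0$ is $1$-Lipschitz, and so is $b_1$. The two fields are blended in the strip $2\ell\le z-y\le2.2\ell$, where $r>\ell$. Let $\hat b$ denote $\bar b$ with $q$ deleted. Then $\hat b=\bar b$ for $r\ge\ell$, and almost everywhere on $\{r\ge\ell/2\}$,
\begin{align}\label{eq:jacobian}
	\hat b_*=-\beta\,{\bf 1}_{\{|y|<1\}}\,e_1e_1^\tp+O(1/\ell).
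\end{align}
It follows that $\|\bar b_*\|\le1$ outside the parallelogram $\sQ=\{|y|\le1,\ 2\ell\le z-y\le2.2\ell\}$.

The restriction of $\bar b$ to $\{{\rm dist}(\cdot,\sQ)\ge4\}$ is $1$-Lipschitz. Indeed, if two points of this set are less than $4$ apart, then the segment between them avoids $\sQ$, and for other pairs we use $|\bar b|\le2$. By Kirszbraun's theorem, the restriction has a $1$-Lipschitz extension $b:\Reals^2\to\Reals^2$. Note that $b=b_0$ on $\{r\le\ell\}$, and that
\begin{align}\label{eq:landing}
	b(y,z)=(-y,\delta)\qquad\text{on }\Sigma=\{|y|\le1,\ z\ge2.5\ell\}.
\end{align}

For $\theta\in\Theta=[\pi/12,\pi/6]$, let $\gamma_\theta(a)$, $a\ge\ell$, be the trajectory of $b$ with $\gamma_\theta(\ell)=\ell u_\theta$.

\begin{lemma}\label{lm:curves} For $\theta,\theta'\in\Theta$, the following hold.
\begin{enumerate}
	\item[\rm(a)] There are $a_\theta\in[\ell,10\ell]$ and $z_\theta\ge2.7\ell$ such that $\gamma_\theta(a)=(e^{a_\theta-a},\,z_\theta+\delta(a-a_\theta))$ for $a\ge a_\theta$.
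	\item[\rm(b)] $|\gamma_\theta(a)-\gamma_{\theta'}(a)|\le C\ell|\theta-\theta'|$ for $\ell\le a\le11\ell$.
	\item[\rm(c)] $|z_\theta-z_{\theta'}|\ge\ell|\theta-\theta'|/C$.
\end{enumerate}
\end{lemma}

\begin{proof} Consider first the trajectory of $\bar b$. It equals $au_\theta$ until $z-y=2\ell$. Since $\cos\theta-\sin\theta\ge0.366$ and $\tan\theta\ge0.267$, at that moment $a\le5.5\ell$, $y\le2.75\ell$ and $z\ge2.7\ell$. From then on $z$ is nondecreasing, so $y\ge\ell/2$ in the strip. There the polar angle is nonincreasing, and hence $\dot z-\dot y\ge1/3$ and $\dot y\le1/2$. The trajectory thus crosses the strip in time at most $0.6\ell$, and leaves it with $\ell/2\le y\le3.05\ell$. It then follows $b_1$ forever, and reaches $y=1$ at some time $a_\theta\le10\ell$. Each of its points lies on the ray of angle $\theta$ or has $z\ge2.7\ell$. So it stays at distance more than $4$ from $\sQ$ and is also the trajectory of $b$. This proves (a).

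The curves lie in $\{r\ge\ell\}$, so they are trajectories of $\hat b$ as well. They also lie in the half-plane $\{z\ge\ell/2\}$, where \eqref{eq:jacobian} gives $\langle\hat b(p)-\hat b(p'),p-p'\rangle\le(C/\ell)|p-p'|^2$. Gr\"onwall's inequality yields (b).

For (c), suppose that $a_\theta\le a_{\theta'}$, and run both curves backward from the line $y=1$ for time $a_\theta-\ell\le9\ell$. They remain in the quadrant $\{y\ge1,\ z\ge\ell/2\}$, where $\hat b$ is $(C/\ell)$-Lipschitz. Hence $|\ell u_\theta-\gamma_{\theta'}(a')|\le C|z_\theta-z_{\theta'}|$ for some $a'\ge\ell$. The point $\gamma_{\theta'}(a')$ lies on the ray of angle $\theta'$ or has $z\ge2.7\ell$. In both cases the left side is at least $\ell\sin|\theta-\theta'|$.
\end{proof}

\paragraph{The decoder.} Write points of $\Reals^d$ as $(p,w)$, with $w$ absent if $d=2$. Let $o=(30Bu_{\pi/8},0)$, and let $o_1$ be its first coordinate. If $|\xi-o|\le3B$, then the planar part of $\xi$ has radius in $[27B,33B]$ and angle within $0.11<\pi/24$ of $\pi/8$. Take a smooth radial cutoff $\psi:\Reals^d\to[0,1]$ with a fixed profile, equal to $1$ on the ball of radius $2$ and supported in the ball of radius $3$. With $\tilde Z$ standard Gaussian, define
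\begin{align*}
	h_1(\xi)=\psi\Big(\frac{\xi-o}{B}\Big)\Big(o_1+\Exp\,h(\xi-o+R^{-4}\tilde Z)\Big),\qquad h_2(\xi)=h_1(\xi)+\langle\xi,\nabla h_1(\xi)\rangle .
\end{align*}
Then $|h_1|+|\nabla h_1|\le CR$ and $\|\nabla^2h_1\|\le CR^5$, so $|h_2|\le CR^2$ and $|\nabla h_2|\le CR^6$. Since $d\le R$,
\begin{align}\label{eq:h1}
	|h_1(\xi)-o_1-h(\xi-o)|\le R^{-2}\qquad\text{for }|\xi-o|\le2B.
\end{align}
The function $h_2$ is chosen so that
\begin{align}\label{eq:h2}
	\frac{\rm d}{{\rm d}t}\Big(e^{t-S}h_1(e^{t-S}\xi)\Big)=e^{t-S}h_2(e^{t-S}\xi).
\end{align}
With $\vartheta$ ranging over the multiples of $2\pi/n$ in $\Theta$, set
\begin{align*}
	\varrho_\vartheta(z)=\frac1\nu\exp\Big(a_\vartheta+\frac{z-z_\vartheta}{\delta}-1-S\Big),\qquad
	\Gamma(z,w)=\sum_\vartheta h_2\big(\varrho_\vartheta(z)u_\vartheta,\ e^{-S}w/\nu\big).
\end{align*}
The term indexed by $\vartheta$ vanishes unless $\varrho_\vartheta(z)\in[27B,33B]$. Since $\ell\le a_\vartheta\le S/4$ and $\log\nu=-0.255S$, this forces $z\in I_\vartheta=[z_\vartheta,z_\vartheta+S\delta]$. The intervals $I_\vartheta$ are disjoint by Lemma~\ref{lm:curves}(c). Consequently
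\begin{align}\label{eq:Gamma}
	|\Gamma|\le CR^2,\qquad\Lip(\Gamma)\le CR^{12},\qquad\Gamma(z,w)=0\ \text{ for }z<2.7\ell .
\end{align}
Finally, define the drift by
\begin{align*}
	\tilde f(p,w)=\big(b(p)+\nu\Gamma(z,w)e_1,\ w\big),\qquad f(x)=\nu^{-1}\tilde f\big(\nu(x+o)\big).
\end{align*}

\begin{proof}[Proof of Theorem~\ref{thm:emulation}] We have $\Lip(f)\le1+C\nu R^{12}\le1+R^{-1}$, and $f(x)=x+o$ for $|x+o|\le1/\nu$. In particular, $|f(x)|\le2|x+o|$ everywhere. Thus $|X_t+o|\le e^{2S}(|x+o|+\sqrt2\sup_{s\le S}|W_s|)$, which gives (ii). The drift depends on $h$ only through the Gaussian smoothing of $h$ and its gradient, which gives (iii).

Fix $|x|\le B$. The process $U_t=\nu(X_t+o)=(p_t,w_t)$, with $p_t=(y_t,z_t)$, solves
\begin{align*}
	{\rm d}U_t=\tilde f(U_t)\dif t+\sqrt2\,\nu\dif W_t .
\end{align*}
Put $t_1=-\log(40B\nu)$ and $t_2=t_1+10\ell+1$. Then $e^{-t_1}\le R^{-1000}$ and $t_2\le2020\log R<S$. Define the independent standard Gaussians $Z,Z'$ by
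\begin{align*}
	\sqrt{1-e^{-2t_1}}\,Z=\sqrt2\int_0^{t_1}e^{-s}\dif W_s,\qquad
	\sqrt{1-e^{2(t_2-S)}}\,Z'=\sqrt2\int_{t_2}^Se^{s-S}\dif W_{1,s},
\end{align*}
where $W_{i,s}$ is the $i$th coordinate of $W_s$. We must bound $\Delta=\langle e_1,X_S\rangle-h(x+Z)-Z'$.

Let $\Omega_0=\{\sup_{t\le S}|W_t|\le B/4\}$. A union bound over the coordinates gives
\begin{align*}
	\Prob(\Omega_0^c)\le2d\,e^{-B^2/(32dS)}\le e^{-50S}.
\end{align*}
On $\Omega_0$, integration by parts shows that, for $0\le t\le t'\le S$,
\begin{align}\label{eq:noise}
	\sqrt2\,\Big|\int_t^{t'}e^{-s}\dif W_s\Big|\le Be^{-t},\qquad\sqrt2\,\Big|\int_t^{t'}e^{s-t'}\dif W_s\Big|\le B .
\end{align}
In particular, $|Z|,|Z'|\le2B$ there. Steps 1--4 take place on $\Omega_0$.

\smallskip\noindent\emph{Step 1: amplification.} Let $\xi_t=x+o+\sqrt2\int_0^te^{-s}\dif W_s$, so that $|\xi_t-o|\le2B$. The process $\nu e^t\xi_t$ solves the equation for $U$ with $\tilde f$ replaced by the identity map, and it stays in the unit ball up to time $t_1$. Hence $U_t=\nu e^t\xi_t$ for $t\le t_1$. For the $w$-component, this identity holds for all $t\le S$. Write $\xi_{t_1}=(r_0u_{\theta_0},\bar w)$, where $28B\le r_0\le32B$. Let $\vartheta\in\Theta$ be a multiple of $2\pi/n$ nearest to $\theta_0$.

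\smallskip\noindent\emph{Step 2: quantization and routing.} Let $\bar p_t$, $t\ge t_1$, be the trajectory of $b$ issued from $p_{t_1}$, and put $a(t)=1+t+\log(\nu r_0)$. This trajectory reaches the unit circle when $a(t)=1$, and its radius is then $a(t)$ until $a(t)=\ell$. Meanwhile its angle obeys
\begin{align}\label{eq:angle}
	\frac{{\rm d}\theta}{{\rm d}r}=-\chi(r)\frac{\sin n\theta}{n},
\end{align}
so it ends at some $\theta_1\in\Theta$ between $\theta_0$ and $\vartheta$. Therefore $\bar p_{t_2}=\gamma_{\theta_1}(a(t_2))$, where $a(t_2)\in[10\ell+1,10\ell+2]$. As $b$ is $1$-Lipschitz, Gr\"onwall's inequality and \eqref{eq:Gamma} give
\begin{align}\label{eq:track}
	\big|p_{t_2}-\gamma_{\theta_1}(a(t_2))\big|\le(\nu B+C\nu R^2S)\,e^{10\ell+1}\le R^{-17}.
\end{align}
By Lemma~\ref{lm:curves}(a), it follows that $|y_{t_2}|\le1/2$ and $z_{t_2}\ge2.6\ell$.

\smallskip\noindent\emph{Step 3: contraction.} From time $t_2$ until $p_t$ leaves $\Sigma$, equation \eqref{eq:landing} gives
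\begin{align}
	y_t&=e^{t_2-t}y_{t_2}+\nu\int_{t_2}^te^{s-t}\Gamma(z_s,w_s)\dif s+\sqrt2\,\nu\int_{t_2}^te^{s-t}\dif W_{1,s},\nonumber\\
	z_t&=z_{t_2}+\delta(t-t_2)+\sqrt2\,\nu(W_{2,t}-W_{2,t_2}).\label{eq:z}
\end{align}
By \eqref{eq:Gamma} and \eqref{eq:noise}, the terms containing $\nu$ are $O(\nu R^2)$, so $p_t$ remains in $\Sigma$ up to time $S$. In particular, $|X_S+o|\ge1/\nu>31B$, which completes the proof of (i). Since $e^{t_2-S}/\nu\le R^{-960}$,
\begin{align}\label{eq:output}
	\langle e_1,X_S\rangle+o_1=\frac{y_S}{\nu}=\int_{t_2}^Se^{t-S}\Gamma(z_t,w_t)\dif t+Z'+O(R^{-2}).
\end{align}
Thus $|\Delta|\le CR^2$ on all of $\Omega_0$.

\smallskip\noindent\emph{Step 4: decoding.} Let $\Omega_1\subset\Omega_0$ be the event on which $n|\theta_0-\vartheta|\le\pi-R^{-10}$. Since $\int\chi=(\ell-3)/4$, solving \eqref{eq:angle} on this event gives
\begin{align*}
	\tan\frac{n|\theta_1-\vartheta|}{2}=e^{-(\ell-3)/4}\tan\frac{n|\theta_0-\vartheta|}{2}\le CR^{-25}R^{10}.
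\end{align*}
Hence $|\theta_1-\vartheta|\le CR^{-19}$. By Lemma~\ref{lm:curves}(a,b), \eqref{eq:track} and \eqref{eq:z}, for $t_2\le t\le S$ we have
\begin{align*}
	z_t=\bar z_t+O(R^{-17}),\qquad\text{where }\bar z_t=z_\vartheta+\delta(a(t)-a_\vartheta)\in I_\vartheta .
\end{align*}
The definitions give $\varrho_\vartheta(\bar z_t)=e^{t-S}r_0$. Step 1 and \eqref{eq:noise} give $e^{-S}w_t/\nu=e^{t-S}\bar w+O(Be^{-t_1})$. With $\bar\xi=(r_0u_\vartheta,\bar w)$, the Lipschitz bounds on $\Gamma$ and $h_2$ now imply
\begin{align*}
	\Gamma(z_t,w_t)=h_2(e^{t-S}\bar\xi)+O(R^{-5}).
\end{align*}
As $h_1(e^{t_2-S}\bar\xi)=0$, identity \eqref{eq:h2} shows that the integral in \eqref{eq:output} is $h_1(\bar\xi)+O(R^{-5})$. Moreover, $|\bar\xi-\xi_{t_1}|\le CR^{-3}$ and $|\xi_{t_1}-o-x-Z|\le R^{-3}$. So \eqref{eq:h1} yields $h_1(\bar\xi)=o_1+h(x+Z)+O(R^{-2})$. We conclude that $|\Delta|\le CR^{-2}$ on $\Omega_1$.

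\smallskip\noindent\emph{Step 5: the exceptional events.} The planar part of $\xi_{t_1}$ has a Gaussian density bounded by $1$. On $\Omega_0\setminus\Omega_1$ it lies in a union of thin sectors of the disc of radius $32B$, whose total area is $(32B)^2R^{-10}$. Hence $\Prob(\Omega_0\setminus\Omega_1)\le CR^{-8}$. On $\Omega_0^c$ we use Cauchy--Schwarz and the bound $\|\Delta\|_4\le e^{4S}$, which follows from (ii). Altogether,
\begin{align*}
	\Exp\Delta^2\le CR^{-4}+CR^4\cdot R^{-8}+e^{8S}e^{-25S}\le R^{-2}.
\end{align*}
This is \eqref{eq:emulation}.
\end{proof}

\subsection{Lower bound via control of the variational equation}

For a fixed smooth $h$ and small $\sigma$, the variance of $h(x+\sigma Z)+\sigma Z'$ is close to $\sigma^2(1+|\nabla h(x)|^2)$. We now show that no model does appreciably better at any point. Define
\begin{align*}
	\eta_L=\max_{0\le\tau\le T/2}e^{-\kappa^2\tau}(1-e^{-2L\tau}).
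\end{align*}
Then $\eta_L\le1$ and $\eta_L\to1$ as $L\to\infty$. For additive noise, $\eta_L=1-e^{-LT}$.

\begin{proposition}\label{prop:lower} For every $d\ge1$, $\sm\in\cM_L$ and $x\in\Reals^d$,
\begin{align}\label{eq:lower}
	v_\sm(x)\ge\eta_L\,\sigma^2\big(|\alpha|^2+|\nabla F_\sm(x)|^2\big).
\end{align}
\end{proposition}

\begin{proof} Suppose first that $f$ and $g$ are smooth, with bounded derivatives of every positive order. Then $\Phi(t,x)=\Exp[\langle\alpha,X_T\rangle|X_t=x]$ has bounded spatial derivatives of every positive order and solves the backward Kolmogorov equation. Put $Y_t=\nabla\Phi(t,X_t)$, so that $Y_0=\nabla F_\sm(x)$ and $Y_T=\alpha$. By It\^o's formula and isometry,
\begin{align}\label{eq:isometry}
	v_\sm(x)=\int_0^T\Exp|g(X_t)^\tp Y_t|^2\dif t\ge\lambda\int_0^T\|Y_t\|_2^2\dif t .
\end{align}
Let $g_j$ be the columns of $g$ and let $N_{j,t}=\nabla^2\Phi(t,X_t)g_j(X_t)$. Differentiating the Kolmogorov equation gives
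\begin{align*}
	{\rm d}Y_t=-\Big(f_*(X_t)^\tp Y_t+\sum_j(g_j)_*(X_t)^\tp N_{j,t}\Big)\dif t+\sum_jN_{j,t}\dif W_{j,t}.
\end{align*}
On a time interval of length $\tau\in(0,T/2]$, let $J$ solve ${\rm d}J_t=\sum_j(g_j)_*(X_t)J_t\dif W_{j,t}$, starting from a deterministic unit vector. This is the variational equation with its drift cancelled by feedback. The process $J$ is a martingale, and $\Exp|J_t|^2\le e^{\kappa^2\tau}$. In ${\rm d}\langle Y_t,J_t\rangle$, the covariation cancels the drift terms containing $N_{j,t}$. Hence $\mu(t)=\Exp\langle Y_t,J_t\rangle$ satisfies $\dot\mu(t)=-\Exp\langle Y_t,f_*(X_t)J_t\rangle$, and
\begin{align*}
	|\mu(t)|\le e^{\kappa^2\tau/2}\|Y_t\|_2,\qquad|\dot\mu(t)|\le Le^{\kappa^2\tau/2}\|Y_t\|_2 .
\end{align*}
Let $\rho(s)=\sinh(Ls)/\sinh(L\tau)$. Then $\rho(0)=0$, $\rho(\tau)=1$, and
\begin{align*}
	\int_0^\tau(\dot\rho+L\rho)^2\dif s=\frac{2L}{1-e^{-2L\tau}}.
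\end{align*}

On $[0,\tau]$, choose $J_0$ so that $\mu(0)=|\nabla F_\sm(x)|$, and integrate the derivative of $\rho(\tau-t)\mu(t)$. On $[T-\tau,T]$, choose $J_{T-\tau}=\alpha/|\alpha|$, so that $\mu(T)=|\alpha|$, and integrate the derivative of $\rho(t-T+\tau)\mu(t)$. Cauchy--Schwarz gives, respectively,
\begin{align*}
	|\nabla F_\sm(x)|^2\le\frac{2Le^{\kappa^2\tau}}{1-e^{-2L\tau}}\int_0^\tau\|Y_t\|_2^2\dif t,\qquad
	|\alpha|^2\le\frac{2Le^{\kappa^2\tau}}{1-e^{-2L\tau}}\int_{T-\tau}^T\|Y_t\|_2^2\dif t .
\end{align*}
The two intervals do not overlap, so \eqref{eq:lower} follows from \eqref{eq:isometry}.

For a general model, mollify $f$ and $g$. The mollified coefficients converge uniformly and keep the bounds $L$ and $\kappa$, and their ellipticity bounds can be taken to converge to $\lambda$. The terminal states converge in $L^2$, uniformly in $x$, so the means and variances converge. Interior Schauder estimates \citep{Krylov1996} bound the means locally in $C^2$, so their gradients converge too.
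\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimal function representation by neural SDEs}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now combine the two bounds. All limits are taken as $L\to\infty$ with the other data fixed, and $\sigma$ is given by \eqref{eq:sigma}. In the proofs of the upper bounds we take $|\alpha|=1$, since $\alpha$ and $F$ can be rescaled together. To keep the drift $L$-Lipschitz, we apply Theorem~\ref{thm:emulation} with
\begin{align}\label{eq:Lprime}
	L'=\frac{L}{1+e^{-LT/8000}},\qquad\sigma'^2=\frac{\lambda}{2L'}
\end{align}
in place of $L$ and $\sigma^2$. Then $R\ge e^{LT/8000}$, so $(1+R^{-1})L'\le L$.

\begin{theorem}\label{thm:variance} Let $\pi$ have finite second moment, and let $F\in L^2(\pi)$. If $\sm_L\in\cM_L$ and $F_{\sm_L}\to F$ in $L^2(\pi)$, then
\begin{align}\label{eq:liminf}
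	\liminf_{L\to\infty}L\,V_\pi(\sm_L)\ge\frac\lambda2\big(|\alpha|^2+D_\pi(F)\big).
\end{align}
If $d\ge2$ and $\pi$ has compact support, then there are such models, with $g=\sqrt\lambda I_d$, for which $L\,V_\pi(\sm_L)$ converges to the right side of \eqref{eq:liminf}.
\end{theorem}

\begin{proof} Integrating \eqref{eq:lower} gives
\begin{align}\label{eq:integrated}
	V_\pi(\sm)\ge\eta_L\sigma^2\big(|\alpha|^2+D_\pi(F_\sm)\big)\qquad\text{for all }\sm\in\cM_L .
\end{align}
Since $D_\pi$ is lower semicontinuous, \eqref{eq:liminf} follows, along any sequence $L\to\infty$.

For the converse, fix $G\in C_c^\infty(\Reals^d)$ and apply Theorem~\ref{thm:emulation} with \eqref{eq:Lprime}, $B=R$ and $h=G$. Since $\sigma'R\to\infty$, for large $L$ the hypotheses hold and \eqref{eq:emulation} covers the support of $\pi$. Taylor's formula then shows that
\begin{align*}
	\big\|\langle\alpha,X_T\rangle-G(x)-\sigma'\big(\langle\nabla G(x),Z\rangle+Z'\big)\big\|_2=o(\sigma)
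\end{align*}
uniformly on that support. Hence $F_{\sm_L}\to G$ in $L^2(\pi)$ and $V_\pi(\sm_L)/\sigma^2\to1+\int|\nabla G|^2\dif\pi$. Now choose $G_j\to F$ in $L^2(\pi)$ with $\int|\nabla G_j|^2\dif\pi\to D_\pi(F)$, and let $j$ tend to infinity sufficiently slowly with $L$.
\end{proof}

Theorem~\ref{thm:variance} gives no rate for the bias. For log-concave inputs, such as Gaussian measures and uniform measures on convex bodies, we can account for the whole error, and at finite $L$.

\begin{theorem}\label{thm:error} There is an absolute constant $C_0$ with the following property. Let $d\ge2$, let $\pi$ be log-concave, and let $F\in L^4(\pi)$. If
\begin{align}\label{eq:threshold}
	LT\ge C_0\log\Lambda,\qquad\text{where }\Lambda=d+\frac1\sigma\int|x|\,\pi({\rm d}x)+\frac{\|F\|_{L^4(\pi)}}{\sigma|\alpha|},
\end{align}
then
\begin{align}\label{eq:sandwich}
	\eta_L\Big(\sigma^2|\alpha|^2+K_\sigma(F)\Big)\le\cE_{L,1}(F)\le\big(1+e^{-LT/C_0}\big)\Big(\sigma^2|\alpha|^2+\min\{2K_\sigma(F),\sigma^2D_\pi(F)\}\Big).
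\end{align}
Moreover, for every fixed $N\ge1$, whether or not $D_\pi(F)$ is finite,
\begin{align}\label{eq:limit}
	\lim_{L\to\infty}L\,\cE_{L,N}(F)=\frac{\lambda}{2N}\big(|\alpha|^2+D_\pi(F)\big).
\end{align}
\end{theorem}

\begin{proof} The lower bound in \eqref{eq:sandwich} follows from \eqref{eq:integrated}, by taking $G=F_\sm$ in the definition of $K_\sigma(F)$.

For the upper bound, use \eqref{eq:Lprime}, with $S=L'T$ and $B=R=e^{S/4000}$. Since $\Lambda\ge2$, a large enough $C_0$ ensures that $S\ge S_0$, $\Lambda\le R^{1/4}$ and $30dS\le R$. The truncation $\tilde F=[F]_{-\sigma'R}^{\sigma'R}$ satisfies
\begin{align*}
	\|F-\tilde F\|_{L^2(\pi)}\le\frac{\|F\|^2_{L^4(\pi)}}{\sigma'R}\le\sigma'R^{-1/2}.
\end{align*}
Let $X_0\sim\pi$ be independent of $W$, and let $h(y)=\Exp[\tilde F(X_0)|X_0+\sigma'Z=y]$. By Lemma~\ref{lm:channel}, Theorem~\ref{thm:emulation} applies to $h$. Write the resulting readout as
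\begin{align*}
	\langle\alpha,X_T\rangle=h(X_0+\sigma'Z)+\sigma'Z'+\Delta .
\end{align*}
The event $\{|X_0|\le\sigma'R\}$ contributes at most $\sigma'^2R^{-2}$ to $\Exp\Delta^2$. For its complement we use the lemma of \citet{Borell1974}, by which a log-concave vector satisfies $\Prob(|X_0|>t\,\Exp|X_0|)\le Ce^{-t/C}$ for all $t>0$. Together with Theorem~\ref{thm:emulation}(ii), it bounds the contribution of the complement by $C\sigma'^2e^{6S}R^2e^{-R^{3/4}/C}$. This is at most $\sigma'^2R^{-2}$ if $C_0$ is large. Also,
\begin{align*}
	\big\|h(X_0+\sigma'Z)+\sigma'Z'-\tilde F(X_0)\big\|_2^2=\sigma'^2+\mmse_{\sigma'}(\tilde F).
\end{align*}
The triangle inequalities for $\|\cdot\|_2$ and $\sqrt{\mmse_{\sigma'}}$ now give
\begin{align*}
	\sqrt{\cE_{L,1}(F)}\le\|\langle\alpha,X_T\rangle-F(X_0)\|_2\le\big(1+4R^{-1/2}\big)\sqrt{\sigma'^2+\mmse_{\sigma'}(F)} .
\end{align*}
The upper bound follows from Lemma~\ref{lm:channel} and the inequality $K_{\sigma'}\le(\sigma'/\sigma)^2K_\sigma$, after enlarging $C_0$.

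It remains to prove \eqref{eq:limit}. If $L\,\cE_{L,N}(F)$ is bounded along a sequence, then the bias of nearly optimal models tends to zero along it. So \eqref{eq:liminf} gives the lower bound on the limit inferior, and this settles the case $D_\pi(F)=\infty$. Suppose that $D_\pi(F)<\infty$. Since $\log\Lambda$ grows like $\log L$, condition \eqref{eq:threshold} holds for large $L$. Thus \eqref{eq:sandwich} provides models with
\begin{align*}
	\|F-F_{\sm_L}\|^2_{L^2(\pi)}+V_\pi(\sm_L)\le\sigma^2\big(|\alpha|^2+D_\pi(F)+o(1)\big).
\end{align*}
By \eqref{eq:liminf}, the variance alone is at least $\sigma^2(|\alpha|^2+D_\pi(F)-o(1))$. The squared bias is therefore $o(\sigma^2)$, and the same models attain \eqref{eq:limit} for every $N$.
\end{proof}

\begin{remark}{\em Theorem~\ref{thm:error} is both a direct and an inverse approximation theorem. Under its hypotheses on $d$, $\pi$ and $F$, the quantity $L\,\cE_{L,N}(F)$ stays bounded as $L\to\infty$ if and only if $F\in H^1(\pi)$. Since $\cE_{L,1}/N\le\cE_{L,N}\le\cE_{L,1}$, for $0<s<1$ the quantity $L^s\cE_{L,N}(F)$ stays bounded if and only if $\sigma^{-2s}K_\sigma(F)$ does. For the uniform measure on a convex body, this says that $F$ belongs to the Besov space $B^s_{2,\infty}$ \citep{JS1977}.}\end{remark}

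\begin{remark}{\em The condition $d\ge2$ is necessary, because scalar SDEs preserve order and so represent only monotone functions. Adding hidden coordinates that start at zero amounts to replacing $\pi$ by $\pi\otimes\delta_0$, which changes neither $D_\pi$ nor $K_\sigma$. One hidden coordinate therefore suffices for functions of one variable. For $d\ge2$, hidden coordinates do not improve the limit \eqref{eq:limit}.}\end{remark}

\subsection{Attaining the optimal variance without bias}\label{ssec:exact}

When $N$ is large compared with $L$, even a small bias matters. We show that for most smooth functions it can be removed entirely, at no cost in the leading term of the variance.

A critical point $x_0$ of a smooth function $F$ has \emph{finite multiplicity} if, for some $r\ge1$, every monomial of degree $r$ in $x-x_0$ is, near $x_0$, a linear combination of $\partial_1F,\dots,\partial_dF$ with smooth coefficients. Such critical points are isolated. Nondegenerate ones have this property with $r=1$, so the hypothesis below is generic. In this subsection, constants may depend on everything except $L$.

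\begin{theorem}\label{thm:exact} Let $d\ge2$ and $\kappa>0$. Let $\sX\subset\Reals^d$ be compact, and suppose that all critical points of $F\in C^\infty(\Reals^d)$ in $\sX$ have finite multiplicity. Then for all large $L$ there are $\sm_L\in\cM_L$ such that $F_{\sm_L}=F$ on $\sX$ and
\begin{align*}
	L\,v_{\sm_L}(x)\to\frac\lambda2\big(|\alpha|^2+|\nabla F(x)|^2\big)\qquad\text{uniformly on }\sX .
\end{align*}
\end{theorem}

\noindent By Proposition~\ref{prop:lower}, this limit is the smallest possible at every interior point of $\sX$.

We may assume that $F$ has compact support. Let $x_1,\dots,x_m$ be its critical points in $\sX$, and choose one $r$ that works for all of them. Choose a compact neighborhood $\sX'$ of $\sX$ with no other critical points, and a closed ball $\sB$ centered at the origin whose interior contains $\sX'$. Put $k=2r+3$. For $\rho\in C^k(\sB)$, let $\Pi\rho=\sum_i\chi_iT_i\rho$. Here $T_i\rho$ is the Taylor polynomial of degree $2r-1$ at $x_i$, and the $\chi_i\in C_c^\infty$ have disjoint supports and equal $1$ near $x_i$. The range $\mathcal P$ of $\Pi$ is finite-dimensional. The next lemma is a form of the finite determinacy argument of \citet{Tougeron1968}.

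\begin{lemma}\label{lm:determinacy} There is a continuous map $\Xi$, from a neighborhood of $0$ in $C^k(\sB)$ to the $C^3$ vector fields supported in $\sB$, such that $\|\Xi(\rho)\|_{C^3}\le C\|\rho\|_{C^k}$ and
\begin{align*}
	F+\rho-\Pi\rho=F\circ({\rm id}+\Xi(\rho))\qquad\text{on }\sX'.
\end{align*}
\end{lemma}

\begin{proof} Near $x_i$, Taylor's formula writes $\rho-\Pi\rho$ as a combination of monomials of degree $2r$ with $C^3$ coefficients. Each such monomial is a quadratic form in $\nabla F$ with smooth coefficients. Near the other points of $\sX'$, we can divide by $|\nabla F|^2$. A partition of unity therefore gives a matrix field $A$, linear in $\rho$ and supported in $\sB$, with $\|A\|_{C^3}\le C\|\rho\|_{C^k}$ and $\rho-\Pi\rho=\langle\nabla F,A\nabla F\rangle$ on $\sX'$.

For a matrix $M$, let $Q(x,M)=\int_0^1(1-s)\nabla^2F(x+sM\nabla F(x))\dif s$. Then
\begin{align*}
	F(x+M\nabla F(x))=F(x)+\big\langle\nabla F(x),\big(M+M^\tp Q(x,M)M\big)\nabla F(x)\big\rangle .
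\end{align*}
By the implicit function theorem, for $x\in\sB$ and small $A$ the equation $M+M^\tp Q(x,M)M=A$ has a smooth solution $M(x,A)$ with $M(x,0)=0$. Take $\Xi(\rho)(x)=M(x,A(x))\nabla F(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}] We absorb the bias into a small change of coordinates. To leave room for it, in this proof we take
\begin{align*}
	L'=\frac{L}{1+L^{-1/4}},\qquad\lambda'=(1+L^{-1/4})\lambda,\qquad\sigma'^2=\frac{\lambda'}{2L'},\qquad S=L'T,\qquad B=30dS .
\end{align*}
The radius $\sigma'B$ is of order $\sqrt L$, so it eventually exceeds that of $2\sB$. Let $\mathcal K$ be the set of pairs $(\zeta,P)$, where $\zeta$ is a $1$-Lipschitz vector field supported in $\sB$, and $P\in\mathcal P$ satisfies $\sup|P|\le1$. This set is convex and compact in the uniform norm. Given such a pair, let $f$ and $X$ be the drift and the process from Theorem~\ref{thm:emulation}, with parameters $L',\lambda',B$ and $h=F+P$. Put
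\begin{align*}
	G(x)=\Exp[\langle\alpha,X_T+\zeta(X_T)\rangle|X_0=x],\qquad G_0(x)=\Exp\,(F+P)(x+\sigma'Z).
\end{align*}
All the estimates below are uniform over $\mathcal K$.

By \eqref{eq:emulation} and Theorem~\ref{thm:emulation}(i), we have $|G-G_0|\le Ce^{-cL}$ on $\sB$ for some $c>0$. We next upgrade this to $C^k$. The function $G$ is the value at time $0$ of a solution of the backward Kolmogorov equation. By (ii), that solution is bounded by $Ce^{3S}$ on $[0,T]\times2\sB$. By (i), the drift on $2\sB$ is affine and of size $O(L^{3/2})$. Interior estimates on parabolic cylinders of radius $L^{-3/2}$ therefore give, for every $j$,
\begin{align}\label{eq:smooth}
	\|G\|_{C^j(\sB)}\le C_jL^{3j/2}e^{3S}.
\end{align}
The norms $\|G_0\|_{C^j}$ are bounded independently of $L$. Apply the interpolation inequality $\|\cdot\|_{C^k}\le C_j\|\cdot\|_{C^0}^{1-k/j}\|\cdot\|_{C^j}^{k/j}$ with a sufficiently large fixed $j$. It shows that $\|G-G_0\|_{C^k(\sB)}$ is exponentially small in $L$. Since $\|G_0-F-P\|_{C^k}=O(\sigma'^2)$, the function $\rho=G-F-P$ satisfies $\|\rho\|_{C^k(\sB)}=O(1/L)$.

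For large $L$, the map $(\zeta,P)\mapsto(\Xi(\rho),-\Pi\rho)$ thus sends $\mathcal K$ into itself. It is continuous: $G$ depends continuously on $(\zeta,P)$ in $C^0(\sB)$ by (iii) and Gr\"onwall's inequality, and hence in $C^k(\sB)$ by \eqref{eq:smooth} and interpolation. Schauder's theorem provides a fixed point. At this point $\|\zeta\|_{C^3}+\|P\|_{C^2}=O(1/L)$, so $\Psi={\rm id}+\zeta$ is a $C^3$ diffeomorphism of $\Reals^d$. By Lemma~\ref{lm:determinacy},
\begin{align}\label{eq:fixed}
	G=F+P+\rho=F+\rho-\Pi\rho=F\circ\Psi\qquad\text{on }\sX'.
\end{align}

By It\^o's formula, $\Psi(X_t)$ solves \eqref{eq:SDE} for the model $\sm_L=(f^\sharp,g^\sharp)$ defined by
\begin{align*}
	f^\sharp\circ\Psi=f+\zeta_*f+\frac{\lambda'}{2}\sum_i\partial_i^2\zeta,\qquad g^\sharp\circ\Psi=\sqrt{\lambda'}\,(I_d+\zeta_*).
\end{align*}
Since $|f|=O(L^{3/2})$ on the support of $\zeta$, for large $L$ we have
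\begin{align*}
	\Lip(f^\sharp)\le L'+O(\sqrt L)\le L,\qquad\Lip(g^\sharp)=O(1/L)\le\kappa,\qquad g^\sharp(g^\sharp)^\tp\succeq\big(\lambda'-O(1/L)\big)I_d\succeq\lambda I_d .
\end{align*}
Thus $\sm_L\in\cM_L$. For $x\in\sX$, the point $x'=\Psi^{-1}(x)=x+O(1/L)$ lies in $\sX'$, and \eqref{eq:fixed} gives $F_{\sm_L}(x)=G(x')=F(x)$. Finally, by \eqref{eq:emulation} and (i), the readout of $\sm_L$ started at $x$ is exponentially close in $L^2$ to $(F+P)(x'+\sigma'Z)+\sigma'Z'$. This equals $F(x)+\sigma'(\langle\nabla F(x),Z\rangle+Z')$ up to $O(1/L)$ in $L^2$, which gives the stated variance.
\end{proof}

\subsection{Example: recurrent nets and ReLU drifts}

Consider the stochastic recurrent net studied by \citet{VR2022},
\begin{align*}
	{\rm d}X_t=\Big(-\frac{X_t}{\tau}+A\phi(X_t)\Big)\dif t+c\dif W_t,
\end{align*}
where the activation $\phi$ acts coordinatewise and $0\le\phi'\le\gamma$. Assumption~\ref{as:model} holds with $L=1/\tau+\gamma\|A\|$, $\lambda=c^2$ and $\kappa=0$. If the net represents $F$, then Proposition~\ref{prop:lower} gives
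\begin{align*}
	V_\pi\ge\frac{c^2(1-e^{-LT})}{2(1/\tau+\gamma\|A\|)}\left(|\alpha|^2+\int|\nabla F|^2\dif\pi\right),
\end{align*}
whatever the number of neurons. We do not know whether this particular architecture attains the bound. A drift with two hidden layers does.

\begin{proposition} Theorems~\ref{thm:variance} and~\ref{thm:error} remain true if $\cM_L$ is replaced by the set of models in which $g=\sqrt\lambda I_d$ and $f$ is an $L$-Lipschitz ReLU net with two hidden layers of arbitrary finite width.
\end{proposition}

\begin{proof} The lower bounds pass to any subclass, and the upper bounds were proved with $g=\sqrt\lambda I_d$. So it suffices to approximate a given $L$-Lipschitz drift $f$.

Mollify $(1-1/j)f$ at scale $1/j$, and approximate the result by a polynomial in $C^1([-j,j]^d)$. Each component of this polynomial is a sum of univariate polynomials of linear forms. Replacing these by fine piecewise linear interpolants gives a ReLU net with one hidden layer that is $L$-Lipschitz on the cube. Precompose it with the projection onto the cube, which is $1$-Lipschitz and takes one more ReLU layer. We obtain $L$-Lipschitz nets $f_j$ that converge to $f$ locally uniformly. The corresponding solutions satisfy
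\begin{align*}
	|X^j_T-X_T|\le e^{LT}\int_0^T|f_j(X_t)-f(X_t)|\dif t .
\end{align*}
For $X_0\sim\pi$, the right side tends to zero in $L^2$ by dominated convergence. Hence the represented functions converge in $L^2(\pi)$, and the averaged variances converge as well.
\end{proof}

As an illustration, let $\pi$ be standard Gaussian, and let $F=\sum_kF_k$ be the expansion of $F\in L^4(\pi)$ into Hermite components of degree $k$. Then $D_\pi(F)=\sum_kk\|F_k\|^2_{L^2(\pi)}$, and $K_\sigma(F)$ can be computed term by term. For $d\ge2$ and under \eqref{eq:threshold}, the optimal one-sample error of these ReLU models is, up to an absolute factor,
\begin{align*}
	\frac{\lambda|\alpha|^2}{2L}+\sum_{k\ge1}\frac{\lambda k}{2L+\lambda k}\,\|F_k\|^2_{L^2(\pi)} .
\end{align*}
One run of an optimal neural SDE thus resolves the target up to Hermite degree about $2L/\lambda$. The dimension enters only through the logarithmic threshold \eqref{eq:threshold}.

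\end{document}
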